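# A note on the blind deconvolution of jointly sparse signals from fewer inputs than spikes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note considers $N$ signals of length $L$ that share one unknown support $T$ of size $s$ and are observed through their circular convolution with one unknown invertible filter. The known identifiability condition for this problem asks for $N\ge s$. We show that, for Gaussian amplitudes, the problem can be solved exactly and in polynomial time from $N\gtrsim\sqrt s$ inputs, up to log factors. The support is deterministic and may fill a constant fraction of the grid. It only has to differ from each of its translates in a constant fraction of its points. No initial guess is needed, and the guarantee does not depend on the conditioning of the filter. More precisely, the number of inputs is governed by the additive structure of $T$, and it drops to $N\gtrsim 1+s/\sqrt L$ for a random support. We also prove that, in the presence of noise, $s/\sqrt L$ is a barrier for low-degree polynomial estimators, while our method still succeeds just above it. The algorithm multiplies translates of independent sample covariances, each of rank far below $s$, and its analysis rests on an exact recursion for entrywise variances.

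**Keywords:** Blind deconvolution, Joint sparsity, Self-calibration, Sample complexity, Low-degree polynomials.

## 1. INTRODUCTION

We index vectors by $\mathbb Z_L$, $L\ge2$, write $*$ for circular convolution, and let $\hat x[k]=\sum_t x[t]e^{-2\pi ikt/L}$. Given outputs $y_1,\dots,y_N$, the jointly sparse blind deconvolution problem is

$$
\begin{aligned}
\text{find}\quad & h,\ x_1,\dots,x_N \text{ and } T\subset\mathbb Z_L \text{ with } |T|=s\\
\text{subject to}\quad & y_n=h*x_n,\quad \operatorname{supp}(x_n)\subset T,\qquad n=1,\dots,N .
\end{aligned}\tag{1}
$$

The solution can only be determined up to a common shift and scaling. If $T$ is known, (1) is a linear system in the inverse filter, of the kind studied in Ling et al. 2016.[1] If $T$ is unknown and not periodic, Li et al. 2015[2] prove identifiability for $N\ge s$ and show that $N\ge (L-1)/(L-s)$ is necessary. Cosse 2017,[3] which is our starting point, stresses that such statements do not provide tractable recovery. That paper states a guarantee for $\ell_1$ minimization with $L\gtrsim N\gtrsim s^2$, when each input has its own random support.

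Most other guarantees also rely on independent random supports. The linear program of Wang et al. 2016[4] uses $N\gtrsim L$ inputs under restrictions on the filter and the sparsity. The nonconvex methods of Li et al. 2018,[5] Qu et al. 2019[6] and Shi et al. 2019[7] use about $L^9$, $L^5$ and $L^{4.5}$ inputs.

The closest work is Wang et al. 2026,[8] which treats (1) with a fixed support and Gaussian amplitudes, as we do. The authors obtain approximate recovery by comparing a smoothed $\ell_{2,1}$ objective with its large-sample limit. A condition $N\gtrsim\sqrt s$ appears in Li et al. 2017,[9] but there the Fourier matrix is replaced by an i.i.d. Gaussian matrix, the gains are nearly flat, and the initialization is certified only for $L\gtrsim s^2$. To our knowledge, no polynomial-time guarantee for (1) with $N<s$ was known.

### 1.1 Array self-calibration

In the Fourier domain, (1) describes $N$ snapshots of $s$ fixed sources, recorded by a uniform array of $L$ sensors with unknown complex gains $\hat h[k]$. The classical method of Paulraj et al. 1985[10] reads the gains from the covariance of the snapshots. Eldar et al. 2017[11] prove an $O(N^{-1/2})$ error bound for such a method and leave the optimal number of snapshots open. Their sources lie off the grid. Ours lie on it, and in that case we show that far fewer snapshots than sources suffice.

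### 1.2 Main Result

Throughout, $C$ denotes an absolute constant whose value may change from line to line. We fix $0<\gamma\le1$ and make three assumptions.

* **(A1)** $\hat h[k]\neq0$ for all $k$.
* **(A2)** The entries $x_n[t]$ are independent centered Gaussians, all real or all circular complex, with unknown variances $p[t]$. These satisfy $p=0$ off $T$, $p\ge\gamma$ on $T$, and $\max p=1$.
* **(A3)** $|T\setminus(T+\tau)|\ge\gamma s$ for every $\tau\ne0$.

The number of inputs will depend on

$$
\mu(T)=\frac1s\max_{u}\#\{(a,b,c)\in T^3:\ a-b+c=u\}.
$$

Since $u,a,b$ determine $c$, we have $1\le\mu(T)\le s$. Summing over $c$ also gives

$$
\mu(T)\le 1+\max_{\tau\ne0}|T\cap(T+\tau)| .\tag{2}
$$

Running times count exact arithmetic operations, square roots, comparisons and random draws.

**Theorem 1.1.** *Assume (A1)–(A3), let $\beta\ge1$, and suppose that*

$$
N\ \ge\ C\beta\gamma^{-14}\sqrt{\mu(T)}\,\log^6L .\tag{3}
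$$

*There is an algorithm that takes the outputs, $\gamma$ and $\beta$, runs in time polynomial in $L$ and $N$, and with probability at least $1-L^{-\beta}$ returns $h,x_1,\dots,x_N$ exactly, up to shift and scaling. In particular, $C\beta\gamma^{-14}\sqrt s\log^6L$ inputs always suffice.*

Some power of $1/\gamma$ is needed in (3). If $T$ misses a single point, then (A3) holds with $\gamma=1/(L-1)$, and the necessary condition quoted above reads $N\ge L-1$.

**Corollary 1.2.** *Let $T$ contain each point independently with probability $\theta$, where $C\beta\log L/L\le\theta\le 9/10$, and let $p=1_T$. Then exact recovery holds for any invertible filter, with probability at least $1-2L^{-\beta}$, as soon as*

$$
N\ge C\beta^2\big(1+\theta\sqrt L\big)\log^7L .
$$

Here $\theta\sqrt L\approx s/\sqrt L$. The next theorem examines this threshold from both sides. We call $d$ a *$\delta$-inverse* of $h$ if $g=d*h$ is nonzero and

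$$
\sum_{t\ne t_0}|g[t]|^2\le\delta^2|g[t_0]|^2\quad\text{for some }t_0 .
$$

**Theorem 1.3.** *Let $T$ contain each point independently with probability $\theta\in[C\log L/L,\,9/10]$, and let the inputs be complex with $p=1_T$. Let the $\hat h[k]$ be independent and uniform on the unit circle. Suppose that $y_n=h*x_n+\xi_n$, with independent noise $\xi_n\sim\mathcal{CN}(0,\sigma^2\theta I)$ and $0<\sigma\le1$.*

*(a) If $0<\delta\le1/2$ and $N\ge C\delta^{-2}(1+\theta\sqrt L)\log^6(L/\delta)$, a polynomial-time algorithm returns a $\delta$-inverse of $h$ with probability at least $4/5$.*

*(b) If $\Delta\ge1$ and $N\le\sigma^4\theta\sqrt L/(C\Delta)^C$, then every polynomial $f$ of degree at most $\Delta$ in the real and imaginary parts of the outputs, and every square-integrable function $\varphi$ of the filter, satisfy*

$$
\mathbb E|f-\varphi(h)|^2\ge(1-1/L)\operatorname{Var}\varphi(h).
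$$

Thus, a polylogarithmic factor below the threshold, polynomials of polylogarithmic degree estimate no feature of the filter appreciably better than a constant does. Bounds of this type are standard evidence of computational hardness (see Schramm et al. 2022[12]). They do not rule out all polynomial-time algorithms.

### 1.3 Why it works

Let $C_h$ be the matrix of convolution with $h$. The outputs have covariance $C_hPC_h^*$, where $P=\operatorname{diag}(p)$. The translates $P_\tau$ of $P$ are all diagonal. After normalization, the map $M\mapsto\sum_\tau P_\tau MP_\tau$ fixes the diagonal of $M$ and damps the other entries. Iterating it therefore reveals the hidden basis, much as in the joint diagonalization of Cardoso et al. 1993.[13]

A sample covariance built from $m\ll s$ inputs is far from $P$ in operator norm. However, the map is quadratic in $P$. With independent batches on its two sides it remains unbiased, and it averages over $m^2$ pairs of inputs. We will show that the error that feeds back into the iteration is of order $1/m+\mu(T)/m^2$. This is the source of the square root. Related unbiased product statistics appear in Kong et al. 2017[14] and Hopkins et al. 2017.[15]

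The iteration produces random matrices that are nearly diagonal in the hidden basis. A long product of them, chosen with probability proportional to its squared norm, is nearly of rank one, and its rows are approximate inverse filters. This step adapts the collapse under repeated measurement of Bauer et al. 2011[16] and the length-squared sampling of Frieze et al. 2004.[17]

## 2. PROOF OF THEOREM 1.1.

For real inputs we pass to the outputs $(y_{2n-1}+iy_{2n})/\sqrt2$. We may therefore assume that $x_n\sim\mathcal{CN}(0,P)$.

Let $U_\tau$ be the shift $(U_\tau x)[t]=x[t-\tau]$. We write $p_\tau=U_\tau p$ for vectors, $M_\tau=U_\tau MU_\tau^*$ for matrices, and $\check p[t]=p[-t]$.

The main part of the proof applies to any $p\ge0$ with $\max p=1$, sparse or not. Define

$$
\lambda=\sum_tp[t],\qquad r=p*\check p,\qquad \mu=\max\{1,\|r*p\|_\infty/\lambda\},
$$

and suppose that, for some $\eta>0$,

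$$
r[0]-r[\tau]=\tfrac12\|p-p_\tau\|_2^2\ \ge\ \eta\lambda\qquad\text{for all }\tau\neq0 .\tag{4}
$$

We will repeatedly use

$$
0\le r\le\lambda,\quad r[0]\ge\eta\lambda,\quad \sum_\tau r[\tau]=\lambda^2,\quad \sum_\tau r[\tau]^2=\langle r*p,p\rangle\le\mu\lambda^2 .\tag{5}
$$

**Proposition 1 (Approximate inverse).** *Assume (A1) and (4), and let $0<\delta\le1/2$. Given $\eta$, $\delta$ and at least $C\eta^{-4}\delta^{-2}\sqrt\mu\,\log^5(L/\delta)$ outputs, a polynomial-time algorithm returns a $\delta$-inverse of $h$ with probability at least $9/10$.*

An approximate inverse will locate the support. The following lemma then gives the exact solution.

**Lemma 2.1 (Known support).** *Assume (A2) and (A3), and take $\lceil2\gamma^{-4}\log L\rceil$ inputs. Almost surely, the only vectors $g$ for which every $g*x_n$ vanishes off $T$ are the multiples of the unit impulse $e_0$.*

We now deduce the theorem. Under (A2) and (A3) we have $\gamma s\le\lambda\le s$ and $\mu\le\mu(T)/\gamma$, and (4) holds with $\eta=\gamma^3$. Apply Proposition 1 with $\delta^2=\gamma/4$, and suppose that it succeeds. Scale $g=d*h$ so that $g[t_0]=1$. The steps below do not depend on this scaling.

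For a fresh output, $(d*y_n)[t]$ is a centered Gaussian with variance $v[t]=(|g|^2*p)[t]$. We have

$$
v\ge\gamma\ \text{ on }T+t_0,\qquad v\le\gamma/4\ \text{ elsewhere},\qquad 1\le\max v\le5/4 .
$$

With $C\log L$ fresh outputs, the empirical variances $\tilde v[t]$ all lie in $[0.9v[t],1.1v[t]]$ with probability at least $0.99$. On this event,

$$
\{t:\ \tilde v[t]\ge\tfrac\gamma2\max\tilde v\}=T+t_0 .
$$

Using further fresh outputs, solve the linear system that requires $d'*y_n$ to vanish off this set. By Lemma 2.1, its solutions are exactly the $d'$ for which $d'*h$ is a multiple of $e_{t_0}$.

One such trial returns the inverse filter, up to shift and scaling, with probability at least $0.89$. Run $\lceil C\beta\log L\rceil$ trials on disjoint outputs and keep the answer that a majority of them share up to shift and scaling. By Hoeffding's inequality, it is correct with probability at least $1-L^{-\beta}$. It gives $h$ and every $x_n$, and the number of outputs used is within (3). ∎

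Proposition 1 rests on the next statement. We call random variables $X,Y$ *orthogonal* if $\mathbb EX\overline Y=0$. A random matrix $M$ has *profile* $V$ if its distinct entries are orthogonal and $\mathbb E|M[t,u]|^2=V[t,u]$.

**Proposition 2 (Nearly diagonal matrices).** *Assume (A1) and (4). Let $0<\varepsilon\le1/4$ and*

$$
q=\Big\lceil\frac1\eta\log\frac{12L}\varepsilon\Big\rceil,\qquad m\ge C\Big(\frac{q}{\eta^2\varepsilon}+\sqrt{\frac{q\mu}{\eta^2\varepsilon}}\Big).
$$

*From $(4q+1)m+2$ outputs one can compute, in polynomial time, a matrix $\mathsf A=c_0\,C_h(D+E)C_h^{-1}$ with the following properties. The number $c_0>0$ is deterministic, and $D=\operatorname{diag}(x[t]\overline{x'[t]})$ for two independent inputs $x,x'$. The entries of $E$ are orthogonal to those of $D$. Finally, $E$ has a profile $Q$ whose row and column sums are at most $\varepsilon$.*

The rest of the section proves Lemma 2.1, Proposition 2 and Proposition 1, in this order.

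### 2.1 Proof of lemma 2.1

Since $e_0$ satisfies all the constraints, it suffices to exclude nonzero solutions with $g[0]=0$. Suppose that the inputs used so far leave a space of such solutions of dimension $n\ge1$, with orthogonal projector $\Pi$. For a new input $x$, set

$$
H=\Pi C_x^*\operatorname{diag}(1_{T^c})C_x\Pi .
$$

If $g[0]=0$, then (A2) and (A3) give

$$
\mathbb E\|1_{T^c}(g*x)\|_2^2=\sum_{\tau\ne0}|g[\tau]|^2\sum_{t\notin T}p[t-\tau]\ge\gamma^2s\|g\|_2^2 .
$$

Hence $\mathbb E\operatorname{tr}H\ge\gamma^2sn$. Moreover, $0\preceq H\preceq\Pi C_x^*C_x\Pi$ and $\mathbb E|\hat x[k]|^4=2\lambda^2$, so

$$
\mathbb E\operatorname{tr}H^2\le\mathbb E\operatorname{tr}\big(\Pi(C_x^*C_x)^2\big)\le2s^2n .
$$

The minors of $\operatorname{diag}(1_{T^c})C_x\Pi$ are polynomials in the entries of $x$ on $T$. The rank of $H$ is therefore almost surely equal to a constant $n'$. From $\operatorname{tr}H\le(n'\operatorname{tr}H^2)^{1/2}$ we get $n'\ge\gamma^4n/2$. Each new input thus multiplies the dimension by at most $1-\gamma^4/2$. The dimension starts at $L-1$, so it is zero after the stated number of inputs. ∎

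### 2.2 Proof of Proposition 2

From a batch of $m\ge4$ outputs we form two matrices. The first is $R=\frac1m\sum_ny_ny_n^*$. The second is the circulant matrix $W$ with eigenvalues $(m-1)/\sum_n|\hat y_n[k]|^2$.

Start from $\mathsf M=y\,y'^*$ for two outputs $y,y'$, and repeat $q$ times

$$
\mathsf M\leftarrow\sum_{\tau\in\mathbb Z_L}R_\tau\,W\,\mathsf M\,W'\,R'_\tau .\tag{6}
$$

Then return $\mathsf A=\mathsf MW''$. Each of $R,R',W,W'$, in each round, comes from its own fresh batch, and so does $W''$.

The filter can be removed from the analysis. Write $R=C_h\Sigma C_h^*$ and $K=\lambda C_h^*WC_h$. Both $\Sigma$ and $K$ depend only on the inputs. Up to a deterministic positive factor, $\mathsf M=C_hMC_h^*$, where $M$ starts at $xx'^*$ and each round consists of the three steps

$$
M\leftarrow KM,\qquad M\leftarrow MK',\qquad M\leftarrow\frac1{r[0]}\sum_\tau\Sigma_\tau M\Sigma'_\tau .\tag{7}
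$$

After one last step $M\leftarrow MK''$ we have $\mathsf A=c_0C_hMC_h^{-1}$. There are $J=3q+1$ steps in all. We first compute the moments of the random factors.

**Lemma 2.2.** *We have $\Sigma=P+Z$, where $Z$ is centered and has profile $pp^\top/m$. We also have $K=I+\sum_\tau z[\tau]U_\tau$, where the $z[\tau]$ are centered and orthogonal. Their variances form an even sequence $\kappa$ with*

$$
\|\kappa\|_1\le\frac2m,\qquad\|\kappa\|_\infty\le\frac2{m\lambda},\qquad\|\kappa*p\|_\infty\le\frac{2\mu}{m\lambda}.\tag{8}
$$

*Proof.* The first claim is Wick's formula for circular Gaussians.

The eigenvalue of $K$ at frequency $k$ is $\phi(X_k)$, where $\phi(X)=(m-1)/\|X\|_2^2$ and $X_k=(\hat x_n[k]/\sqrt\lambda)_{n\le m}$ is a standard complex Gaussian vector. Since $\|X_k\|_2^2$ has the Gamma$(m)$ law, $\phi(X_k)$ has mean $1$ and variance $1/(m-2)$.

The vectors $X_k$ and $X_{k'}$ have correlation $\varrho=\hat p[k-k']/\lambda$. Multiplying one of them by a phase leaves $\phi$ unchanged and replaces $\varrho$ by $|\varrho|$. As $\phi$ is even, its Hermite expansion gives

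$$
\operatorname{Cov}\big(\phi(X_k),\phi(X_{k'})\big)=\sum_{j\ge1}a_j|\varrho|^{2j},\qquad a_j\ge0,\quad\sum_ja_j=\frac1{m-2}.
$$

Now $|\varrho|^2=\hat\nu[k-k']$ for the even probability vector $\nu=r/\lambda^2$. The covariance therefore equals $\hat\kappa[k-k']$, where $\kappa=\sum_ja_j\nu^{*j}$. Fourier inversion gives $\mathbb Ez[\tau]\overline{z[\tau']}=\kappa[\tau]1_{\tau=\tau'}$. The bounds (8) follow from $\|\nu\|_\infty\le1/\lambda$ and $\|\nu*p\|_\infty\le\mu/\lambda$. ∎

To a nonnegative matrix $V$ we attach three vectors, each linear and monotone in $V$:

$$
S(V)[u]=\sum_t\big(V[t,u]+V[u,t]\big),\qquad F(V)[\tau]=p_\tau^\top Vp_\tau,\qquad G(V)=S(V)+\frac{p*F(V)}{\lambda\mu}.
$$

For nonnegative vectors, write $f\prec g$ if $f\le\omega*g$ entrywise for some probability vector $\omega$. This relation is transitive, is preserved by convolution with a nonnegative vector, and implies $\|f\|_\infty\le\|g\|_\infty$. We have $w*g\prec\|w\|_1g$ for $w\ge0$. If $f_1\prec a_1g$ and $f_2\prec a_2g$, then $f_1+f_2\prec(a_1+a_2)g$.

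**Lemma 2.3 (One step).** *Let $M$ have profile $V$, and apply one of the steps (7) with fresh batches. Given the past, the mean of the result is $M$ for the first two steps, and has entries $M[t,u]\,r[t-u]/r[0]$ for the third. The deviation from this mean has a profile $V'$, and*

$$
G(V')\prec\varepsilon_0G(V),\qquad\operatorname{diag}V'\prec\frac{\varepsilon_0}\lambda G(V),\qquad\text{where }\ \varepsilon_0=\frac6{\eta^2}\Big(\frac1m+\frac\mu{m^2}\Big).
$$

*Proof.* The means follow from Lemma 2.2. Write $S,F,G$ for the vectors attached to $V$. Since $p\le1$ we have $F\le\check p*S$, and therefore

$$
p*F\le r*S\prec\lambda^2S,\qquad p*F\le\lambda\mu G .\tag{9}
$$

For the first step, the deviation has entries $\sum_\tau z[\tau]M[t-\tau,u]$. They are orthogonal, with $V'[t,u]=\sum_\tau\kappa[\tau]V[t-\tau,u]$. By (8),

$$
S(V')\prec\frac4mS,\qquad\operatorname{diag}V'\le\frac2{m\lambda}S,\qquad F(V')\le\frac{2\mu}{m\lambda}\,\check p*S .
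$$

Together with $r*S\prec\lambda^2S$, this gives $G(V')\prec(6/m)G$. The second step is the same with rows and columns exchanged.

For the third step, the deviation is

$$
\frac1{r[0]}\sum_\tau Z_\tau MP_\tau+\frac1{r[0]}\sum_\tau P_\tau MZ'_\tau+\frac1{r[0]}\sum_\tau Z_\tau MZ'_\tau .
$$

Entries of different terms are orthogonal, because $Z$ and $Z'$ are independent and centered. The $[t,u]$ entry of the first term is

$$
\frac1{r[0]}\sum_{\tau,v}Z[t-\tau,v-\tau]\,M[v,u]\,p_\tau[u].
$$

The summands indexed by distinct quadruples $(t,u,\tau,v)$ are orthogonal. Indeed, for a nonzero inner product the factor $M$ forces $v$ and $u$ to agree, and the factor $Z$ then forces $\tau$ and $t$ to agree. The same argument applies to the other two terms. Hence $V'=V'_1+V'_2+V'_3$, where

$$
V'_1[t,u]=\frac1{m\,r[0]^2}\sum_{\tau,v}p_\tau[t]\,p_\tau[v]\,V[v,u]\,p_\tau[u]^2,\qquad V'_3=\frac1{m^2r[0]^2}\sum_\tau F[\tau]\,p_\tau p_\tau^\top,
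$$

and $V_2'$ is defined like $V_1'$ with rows and columns exchanged.

By (5), the column sums of $V'_1$ are at most $S/(m\eta^2)$, and its row sums are at most $p*F/(m\eta^2\lambda^2)$. Using (9), we obtain

$$
S(V'_1)\prec\frac{2S}{m\eta^2},\qquad\operatorname{diag}V'_1\le\frac{S}{m\eta^2\lambda},\qquad F(V'_1)\le\frac{r*F}{m\eta^2\lambda^2}\prec\frac F{m\eta^2}.
$$

The same bounds hold for $V'_2$. For the last term, with $r^2$ denoting the entrywise square,

$$
S(V'_3)\le\frac{2\,p*F}{m^2\eta^2\lambda}\le\frac{2\mu\,G}{m^2\eta^2},\qquad\operatorname{diag}V'_3\le\frac{\mu\,G}{m^2\eta^2\lambda},\qquad F(V'_3)\le\frac{r^2*F}{m^2\eta^2\lambda^2}\prec\frac{\mu\,F}{m^2\eta^2}.
$$

Adding the three contributions proves the lemma. ∎

We now follow the profile $V_j$ of $M$ after $j$ steps, starting from $V_0=pp^\top$. Each deviation is orthogonal to everything computed before it. So $V_{j+1}$ is the profile of the conditional mean plus the profile $V'$ of Lemma 2.3.

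Let $D$ be the diagonal part of $xx'^*$. The mean of every step fixes diagonal matrices. By induction, $M-D$ is orthogonal to $D$ and has profile $V_j-P^2$. It remains to bound the row and column sums of $Q=V_J-P^2$. The choice of $m$ ensures that $J\varepsilon_0\le\varepsilon/84$.

*The diagonal part.* By (5),

$$
G(V_0)=2\lambda p+\frac{r^2*p}{\lambda\mu}\prec3\lambda p .
$$

Since $V_{j+1}\le V_j+V'$, we get $G(V_j)\prec(1+\varepsilon_0)^j\,3\lambda p\le6\lambda p$. Each step thus adds to the diagonal a vector $\prec6\varepsilon_0p$, and

$$
\operatorname{diag}(V_j-P^2)\prec6J\varepsilon_0\,p,\qquad\operatorname{diag}V_j\prec4p .
$$

A diagonal matrix with diagonal $w\prec ap$ satisfies $G\le2w+r*w/(\lambda\mu)$, so $\|G\|_\infty\le3a$ by the definition of $\mu$. The diagonal part of $V_j$ therefore has $\|G\|_\infty\le12$, and that of $Q$ has $\|G\|_\infty\le18J\varepsilon_0$.

*The off-diagonal part.* Let $g_j$ be the value of $\|G\|_\infty$ on the off-diagonal part of $V_j$, so that $g_0\le3L$. For a multiplication step, Lemma 2.3 gives

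$$
g_{j+1}\le(1+\varepsilon_0)g_j+12\varepsilon_0 .
$$

For each of the $q$ averaging steps, the factor $1+\varepsilon_0$ improves to $1-\eta+\varepsilon_0$, because $r[\tau]/r[0]\le1-\eta$ for $\tau\ne0$. It follows that $g_J\le6Le^{-\eta q}+24J\varepsilon_0$.

Combining the two parts,

$$
\|S(Q)\|_\infty\le\|G(Q)\|_\infty\le6Le^{-\eta q}+42J\varepsilon_0\le\varepsilon .
$$

This proves Proposition 2. ∎

### 2.3 Proof of Proposition 1

We begin with the usual preconditioning (see Li et al. 2018[5]). Form $W$ from $C\log L$ outputs and multiply all the other outputs by $W^{1/2}$. The Fourier coefficients of the new filter have moduli proportional to $(\sum_n|\hat x_n[k]|^2)^{-1/2}$. With probability at least $0.99$ they lie within a factor $2$ of each other. A $\delta$-inverse of the new filter, multiplied by $W^{1/2}$, is a $\delta$-inverse of the old one. We may therefore assume that $C_h$ has condition number at most $2$.

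Let $\alpha=c\delta^2$ for a small absolute constant $c$, and set

$$
\ell=\lceil5\log(L/\alpha)\rceil,\qquad B=1000\ell,\qquad\varepsilon=\alpha/\ell .
$$

Compute independent copies $\mathsf A_{i,j}$, for $i\le\ell$ and $j\le B$, of the matrix in Proposition 2. We take $m$ as large as the data allow, so $\mu$ need not be known. With $\Lambda=\log(L/\delta)$, the number of outputs required is

$$
O\big(\eta^{-4}\delta^{-2}\Lambda^5+\eta^{-5/2}\delta^{-1}\sqrt\mu\,\Lambda^4\big),
$$

which is within the stated bound.

For $b\in\{1,\dots,B\}^\ell$, let $\mathsf A_b=\mathsf A_{1,b_1}\cdots\mathsf A_{\ell,b_\ell}$. The algorithm draws one row $v^\top$ among all the rows of all the $\mathsf A_b$, with probability proportional to $\|v\|_2^2$, and returns $d=\check v$.

This draw takes polynomial time. Compute $H_{\ell+1}=I$ and $H_i=\sum_j\mathsf A_{i,j}H_{i+1}\mathsf A_{i,j}^*$. Choose $t$ with probability proportional to $H_1[t,t]$ and set $w=e_t^\top$. For $i=1,\dots,\ell$, choose $b_i=j$ with probability proportional to $w\mathsf A_{i,j}H_{i+1}\mathsf A_{i,j}^*w^*$, and replace $w$ by $w\mathsf A_{i,b_i}$.

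For the analysis, let $A_b$ and $D_b$ be the corresponding products of the matrices $D+E$ and $D$. Let $D_b^\circ$ keep only the entry of $D_b$ of largest modulus. Put $\Theta=\sum_tp[t]^{2\ell}$, so that $\Theta\ge1$. We need three estimates.

*The product is nearly diagonal.* Profiles multiply under products of independent matrices. Since $E$ is orthogonal to $D$, we also have $\mathbb E\langle A_b,D_b\rangle=\Theta$. Hence

$$
\mathbb E\|A_b-D_b\|_F^2=\mathbf 1^\top(P^2+Q)^\ell\mathbf 1-\Theta .
$$

The matrix $Q$ has norm at most $\varepsilon$ on every space $\ell_a$, $1\le a\le\infty$. Consider a term in the expansion of $(P^2+Q)^\ell$ with $j\ge1$ factors $P^2$. Apply it to $\mathbf 1$, and measure the result in $\ell_{j/i}$ after the $i$-th such factor. Hölder's inequality bounds its contribution by $\varepsilon^{\ell-j}\sum_tp[t]^{2j}$. The term $Q^\ell$ contributes at most $\varepsilon^\ell L$. Summing, and treating $p[t]^2\ge1/4$ and $p[t]^2<1/4$ separately, we get

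$$
\mathbf 1^\top(P^2+Q)^\ell\mathbf 1\le\sum_t(p[t]^2+\varepsilon)^\ell\le(1+4\varepsilon)^\ell\Theta+L2^{-\ell}\le(1+6\alpha)\Theta .\tag{10}
$$

*The diagonal product is nearly of rank one.* The diagonal entries of $D_b$ are independent, and $\mathbb E|D[t,t]|=p[t]\,\pi/4$. Therefore

$$
\mathbb E\|D_b-D_b^\circ\|_F^2\le\sum_{t\ne u}\mathbb E\,|D_b[t,t]|\,|D_b[u,u]|\le L^2(\pi/4)^{2\ell}\le\alpha\Theta .\tag{11}
$$

*The total weight is not small.* The average

$$
B^{-\ell}\sum_b\|D_b\|_F^2=\sum_t\prod_{i\le\ell}\frac1B\sum_{j\le B}|D_{i,j}[t,t]|^2
$$

has mean $\Theta$. Since $\mathbb E|D[t,t]|^4=4p[t]^4$, its variance is at most $((1+3/B)^\ell-1)\Theta^2$. By Chebyshev's inequality, it exceeds $\Theta/2$ with probability at least $0.98$.

Combine this with Markov's inequality applied to (10) and (11). If $c$ is small enough, then with probability at least $0.97$,

$$
\sum_b\|A_b-D_b^\circ\|_F^2\le C\alpha\sum_b\|A_b\|_F^2 .
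$$

Conjugation by $C_h$ changes Frobenius norms by a factor of at most $2$. The same inequality therefore holds, with a larger $C$, for $\mathsf A_b$ and $\mathsf D_b=c_0^\ell\,C_hD_b^\circ C_h^{-1}$.

Under our sampling rule, this inequality bounds the expected relative squared distance between the chosen row and the same row of $\mathsf D_b$. With probability at least $0.99$, that distance is at most $C\sqrt\alpha\,\|v\|_2$. Every row of $\mathsf D_b$ is a multiple of a row of $C_h^{-1}$. Hence $v^\top C_h$ is within $C\sqrt\alpha\,\|v^\top C_h\|_2$ of a vector with a single nonzero entry.

Finally, $(v^\top C_h)[u]=(\check v*h)[-u]$. For small enough $c$, the output $d=\check v$ is thus a $\delta$-inverse. The failure probabilities add up to less than $1/10$. This proves Proposition 1 and completes the proof of Theorem 1.1. ∎

## 3. RANDOM SUPPORTS AND TIGHTNESS

### 3.1 Proofs of Corollary 1.2 and Theorem 1.3(a)

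Fix $\tau\ne0$. The graph that joins $t$ to $t\pm\tau$ can be colored with three colors. So $|T\cap(T+\tau)|=\sum_t1_T[t]1_T[t-\tau]$ splits into three sums of independent Bernoulli$(\theta^2)$ variables. By Bernstein's inequality and a union bound, with probability at least $1-L^{-\beta}$,

$$
\big||T|-\theta L\big|\le0.01\,\theta L,\qquad\max_{\tau\ne0}|T\cap(T+\tau)|\le1.01\,\theta^2L+C\beta\log L\le0.92\,\theta L .
$$

On this event (A3) holds with $\gamma=1/20$, and (2) gives $\mu(T)\le C(\theta^2L+\beta\log L)$. Corollary 1.2 now follows from Theorem 1.1.

In Theorem 1.3 the matrix $C_h$ is unitary, so the noise can be absorbed into the inputs. After rescaling, their variances become $p=(1_T+\sigma^2\theta)/(1+\sigma^2\theta)$. On the event above, with $\beta=4$, we have $|T|\le\lambda\le3|T|$, and (4) holds with $\eta=1/240$. Expanding $p*\check p*p$ with $p\le1_T+\theta$ gives $\mu\le\mu(T)+C\theta^2L$. Part (a) follows from Proposition 1. ∎

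### 3.2 Proof of Theorem 1.3(b)

We follow the cumulant method of Schramm et al. 2022.[12] Put $\bar s=\theta L$ and $Y_{nk}=\hat y_n[k]/\sqrt{\bar s}$. The hypothesis implies $\theta\sqrt L\ge1$.

By the Cauchy–Schwarz inequality, it suffices to show that $\operatorname{Var}\mathbb E[f\mid h]\le L^{-1}\operatorname{Var}f$. Write $f=\sum_{b\in\mathbb Z^L}f_b$, where $f_b$ collects the monomials whose degree in $Y_{\cdot k}$ minus their degree in $\overline Y_{\cdot k}$ equals $b_k$ for every $k$. The law of $Y$ is invariant under a phase rotation at each frequency, so the $f_b$ are orthogonal. Moreover, $\mathbb E[f_b\mid h]$ is a multiple of the character $\prod_k\hat h[k]^{b_k}$. It is therefore enough to prove that

$$
|\mathbb E\chi f|^2\le L^{-1}\,\mathbb E|f|^2\tag{12}
$$

for every nonconstant character $\chi$ and every $f$ of degree at most $\Delta$.

Given $h$ and $T$, the vectors $Y_{n\cdot}$ are independent circular Gaussians with covariance $(1+\sigma^2)I+\Gamma$, where

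$$
\Gamma_{kk'}=\hat h[k]\,\overline{\hat h[k']}\ \frac1{\bar s}\sum_t(1_T[t]-\theta)\,e^{-2\pi i(k-k')t/L}.
$$

Writing $\operatorname{cum}$ for joint cumulants, define

$$
\Xi_j=\sum_{k_1,k_1',\dots,k_j,k_j'}\big|\operatorname{cum}(\chi,\Gamma_{k_1k_1'},\dots,\Gamma_{k_jk_j'})\big|^2 .
$$

**Lemma 3.1.** *We have $\displaystyle|\mathbb E\chi f|^2\le\mathbb E|f|^2\sum_{1\le j\le\Delta/2}(N/\sigma^4)^j\,\Xi_j$.*

**Lemma 3.2.** *We have $\Xi_j\le(Cj)^{Cj}\,L^{-1}(\theta\sqrt L)^{-j}$.*

Under the hypothesis on $N$, the two lemmas bound the left side of (12) by $L^{-1}\mathbb E|f|^2\sum_{j\ge1}2^{-j}$, which proves the theorem.

*Proof of lemma 3.1.* Consider the formal power series

$$
\Psi(z,z')=\frac{\mathbb E\,\chi\,e^{z\cdot Y+z'\cdot\overline Y}}{\mathbb E\,e^{z\cdot Y+z'\cdot\overline Y}}=\sum_{a,a'}\psi_{aa'}\,z^a z'^{a'} .
$$

Comparing coefficients gives $\mathbb E\chi f=\sum\psi_{aa'}\,\mathbb E\,\partial^a\bar\partial^{a'}f$. Next, condition on the noise, apply Jensen's inequality, and expand in complex Hermite polynomials of the noise. This gives

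$$
\mathbb E|f|^2\ge\sum_{a,a'}\frac{\sigma^{2|a|+2|a'|}}{a!\,a'!}\,\big|\mathbb E\,\partial^a\bar\partial^{a'}f\big|^2 .
$$

By the Cauchy–Schwarz inequality,

$$
|\mathbb E\chi f|^2\le\mathbb E|f|^2\sum_{|a|+|a'|\le\Delta}\sigma^{-2|a|-2|a'|}\,a!\,a'!\,|\psi_{aa'}|^2 .\tag{13}
$$

We compute $\Psi$ by conditioning on $h$ and $T$. The deterministic part of the covariance cancels in the ratio, and $\mathbb E\chi=0$, so

$$
\Psi=\sum_{j\ge1}\frac1{j!}\sum_{(n_i,k_i,k_i')_{i\le j}}\operatorname{cum}(\chi,\Gamma_{k_1k_1'},\dots,\Gamma_{k_jk_j'})\prod_{i\le j}z_{n_ik_i}\,z'_{n_ik_i'} .
$$

A monomial with $|a|=|a'|=j$ arises from at most $j!^2/(a!\,a'!)$ index tuples. Another application of Cauchy–Schwarz gives $\sum_{|a|=|a'|=j}a!\,a'!\,|\psi_{aa'}|^2\le N^j\Xi_j$. Substituting in (13) proves the lemma. ∎

*Proof of lemma 3.2.* We use the law of total cumulance of Brillinger 1969.[18] It expresses a joint cumulant as a sum, over the partitions of the variables, of the joint cumulant of the conditional cumulants of the blocks. We condition on $h$, so $\chi$ must form a block by itself. A block $I\subset\{1,\dots,j\}$ has conditional cumulant

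$$
\chi_I\ \frac{L\,c_{|I|}}{\bar s^{|I|}}\ 1\Big\{\sum_{i\in I}(k_i-k_i')=0\Big\},\qquad\chi_I=\prod_{i\in I}\hat h[k_i]\,\overline{\hat h[k_i']} .
$$

Here $c_n$ is the $n$-th cumulant of a centered Bernoulli$(\theta)$ variable. We have $c_1=0$, and the moment–cumulant formula gives $|c_n|\le\theta n^n$. The same formula bounds a joint cumulant of $n$ unimodular variables by $n^n$.

Fix a partition of $\{1,\dots,j\}$ into $v$ blocks. We may assume that it has no singleton, so $v\le j/2$. Its term has modulus at most $(Cj)^{Cj}\bar s^{-(j-v)}$, and it vanishes unless the following conditions hold.

1. $\sum_{i\in I}(k_i-k_i')=0$ in $\mathbb Z_L$ for every block $I$.
2. The character $\chi\prod_I\chi_I$ is constant. This follows from the invariance of the law of $h$ under phase rotations.
3. The family formed by $\chi$ and the blocks does not split into two nonempty subfamilies with disjoint sets of frequencies. Such subfamilies would be independent.

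We count the frequency tuples that satisfy all three. By condition 2, $\chi$ is a product of $w$ factors $\hat h[k]$ and $w$ conjugated factors, with $1\le w\le j$ and with no frequency of both kinds. Also by condition 2, the $j+w$ plain factors of $\chi\prod_I\chi_I$ can be matched with its $j+w$ conjugated factors so that matched factors have the same frequency. There are at most $(2j)!$ matchings. Fix one that occurs.

Form a directed multigraph whose vertices are the blocks. The $j-w$ matched pairs that do not involve $\chi$ are its edges, directed from the plain factor to the conjugated one and labeled by their frequency. The other $2w$ pairs are *legs* attached to the blocks, with labels prescribed by $\chi$. Suppose that $n_1$ connected components have legs and $n_0$ do not.

Condition 1 is conservation of flow at each vertex. The labels outside a spanning forest therefore determine all the others, and condition 1 has at most

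$$
L^{\,j-w-v+n_0+n_1}
$$

solutions.

Each block has equally many factors of the two kinds, so each component has equally many legs of the two kinds. If a component had exactly one leg of each kind, conservation would give them the same frequency, which is excluded. A component with legs thus has at least four of them. It follows that $w\ge2n_1$, and hence $w-n_1\ge1$.

In a component without legs, adding a constant to all the labels preserves condition 1. These translations divide the solutions into orbits of size $L^{n_0}$. By condition 3, the components without legs can be ordered so that each shares a label with an earlier one or with a component that has legs. The order and the choice of shared labels determine all $n_0$ translations. Each orbit therefore contains at most $n_0!\,(2j)^{2n_0}$ solutions that satisfy condition 3.

Altogether, at most $(Cj)^{Cj}L^{j-v-1}$ tuples contribute to the given partition. There are at most $j^j$ partitions, so

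$$
\Xi_j\le(Cj)^{Cj}\,L^{-1}\max_{v\le j/2}\big(L/\bar s^2\big)^{j-v}\le(Cj)^{Cj}\,L^{-1}(\theta\sqrt L)^{-j}.
$$

The last inequality uses $L/\bar s^2=(\theta\sqrt L)^{-2}\le1$. ∎

## 4. CONCLUSION

We have shown that jointly sparse signals can be deconvolved exactly, in polynomial time and for any invertible filter, from about $\sqrt{\mu(T)}$ inputs. This is at most $\sqrt s$ for every support that satisfies (A3) with a constant $\gamma$, and it is about $1+s/\sqrt L$ for a random support. In the noisy random model, the latter scaling matches a lower bound for low-degree polynomials up to log factors.

The result concerns scaling. We have not optimized the constants or the powers of $\log L$ and $1/\gamma$, and we report no numerical experiments. The bound is not useful for nearly periodic supports such as a long interval, and Lemma 2.2 relies on Gaussian amplitudes. Non-Gaussian amplitudes and sources off the grid remain open.
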